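# Exact Complexity at Light Speed: Intrinsic Computation along Random Spacetime Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer walks through a spacetime pattern, stepping right with probability $v$ and forward in time otherwise, and records its moves and the site values it meets. For the fair-coin domain of elementary cellular automaton 22 and every $0<v<1$, we determine this record's causal states, entropy rate, excess entropy, and statistical complexity exactly. No finite hidden Markov model generates it. At $v=1/2$, the speed of light, the entropy rate has a corner and the excess entropy diverges. The corner forces the divergence. In any translation-invariant field over a finite alphabet, an upward jump in the entropy rate's slope gives lower bounds on the convergence time, on the excess entropy, and on the subextensive block entropy. Near light speed rule 22 attains all three, constants included. So does every corner of a bipermutive automaton with uniformly random rows, seen through a wide enough window.

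---

A pattern extended in space and time can be read in many directions. A snapshot gives one sequence, a stationary probe gives another, and a moving probe gives a third. How much of the pattern's apparent organization depends on the motion? Can a pattern that is simple in space and simple in time be complex in between?

Crutchfield, Ellison, and Riechers [1] showed how to obtain a process's complexity measures from the spectrum of its mixed-state presentation, and Ref. [2] developed the method further. One example in the Supplementary Materials of Ref. [1] is unusual. It is a ten-state $\epsilon$-machine for a domain of elementary cellular automaton (ECA) 22, read along a random spacetime path of "velocity" $v$. Complexity measures are evaluated there only for subprocesses at $v=0$ and $v=1$. The interval between raises three questions:

- What process does an observer moving through the domain actually see?
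- Do its complexity measures vary smoothly with $v$?
- If not, what laws govern their singularities?

Earlier work on moving observers concerns mainly the leading growth of entropy. Milnor introduced directional entropy [3]. Park showed that, for cellular automata, it also gives the entropy gathered along a random path when the viewing window is unlimited [4]. The closest subextensive result is for random walk in a one-dimensional random scenery, where a centered simple walk gathers information of order $\sqrt L$ in $L$ steps [5]. These results do not give the causal states or excess entropy seen through a fixed window, nor do they relate either to the velocity dependence of the entropy rate.

The setting is a translation-invariant random field $\varphi(x,t)$ on $\mathbb Z^2$ with values in a finite set $Q$. The observer's moves are independent of each other and of the field. A move is *spacelike*, $x\to x+1$, with probability $v\in(0,1)$ and *timelike*, $t\to t+1$, with probability $u=1-v$. The symbol $X_n$ records the $n$th move and the value at the site reached. For binary fields the alphabet is $\{0_s,1_s,0_t,1_t\}$, as in Ref. [1]. The mean speed is $v/u$, so $v=1/2$ is an ECA's speed of light.

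The process $(X_n)$ is stationary. We use the standard measures [1, 6], in bits: the block entropy $H(L)=H[X_{0:L}]$, the estimates $h_\mu(L)=H(L)-H(L-1)$, their limit $h_\mu$, and

$$
\mathbf E(L)=H(L)-Lh_\mu,\qquad \mathbf E=\lim_{L\to\infty}\mathbf E(L),\qquad \mathbf T=\sum_{L\ge1}L\,[h_\mu(L)-h_\mu].
$$

Causal states are classes of pasts that give the same distribution over futures, and $C_\mu$ is their entropy. The synchronization information $\mathbf S$ sums, over $L\ge0$, the uncertainty in the causal state after $L$ symbols. Write $H_2$ for binary entropy, $\langle\cdot\rangle$ for expectation, and $z^+=\max(z,0)$. The part of the entropy rate due to the field is

$$g(v)=h_\mu-H_2(v).$$

Rule 22 outputs $1$ when exactly one of its three inputs is $1$. In its *fair-coin domain*, even rows have the form $\cdots\Sigma000\Sigma000\cdots$, where the $\Sigma$s are independent fair bits. Each $\Sigma$ spreads to $\Sigma\Sigma\Sigma$ in the next row. One step later these copies vanish, and each gap holds the sum modulo 2 of its two neighbors. This is the known imitation of additive rule 90; see Ref. [7] and references there. Choosing the origin uniformly among the pattern's eight phases makes the field translation invariant.

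The ten-state machine has these row statistics, but it treats each branching as a new coin flip. The domain does not. An observer that crosses a gap and then waits two steps sees the sum of the bits on either side. So the word $1_s1_s0_s1_s0_t1_t$ never occurs, although the machine allows it. The two endpoint calculations of Ref. [1] are unaffected, but the intermediate process is of a different kind.

**Theorem 1.** *Consider the fair-coin domain of ECA 22 with $0<v<1$. Put $\delta=1-2v$ and $\rho=2\sqrt{uv}$.*

*(a) No finite hidden Markov model generates the observed process. Its causal states are countably infinite for $v<1/2$ and have a nonatomic distribution for $v\ge1/2$.*

*(b) The entropy rate and excess entropy are*

$$
h_\mu=H_2(v)+\frac14+\frac{\delta^+}{8},\qquad
\mathbf E=\frac{13}{4}-\frac{\delta^+}{8}+\frac{1-|\delta|}{16|\delta|}. \tag{1}
$$

*At $v=1/2$, $\mathbf E$ is infinite and $\mathbf E(L)\sim\sqrt{L/(32\pi)}$.*

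*(c) For $v\ge1/2$, $C_\mu=\infty$. For $v<1/2$, with $s=v/u$,*

$$
C_\mu=\frac72+\frac14\sum_{j=1}^4H_2(s^j)+\frac{v}{4\delta}\bigl[1+H_2(s^4)\bigr]. \tag{2}
$$

*(d) Let $\Phi(L)$ be the uncertainty in the phase after $L$ symbols. For $L\ge2$ we have $\Phi(L)\le3(1-v^2/2)^{\lfloor(L-2)/4\rfloor}$ and*

$$
h_\mu(L)-h_\mu=\frac1{16\pi}\int_{-\rho}^{\rho}\lambda^{L-2}\,\frac{\sqrt{\rho^2-\lambda^2}}{1-\lambda}\,d\lambda+\Phi(L-1)-\Phi(L). \tag{3}
$$

*For $2/5\le v\le3/5$, $[h_\mu(L)-h_\mu]^{1/L}\to\rho$.*

*(e) $\mathbf T\sim1/(32|\delta|^3)$ as $v\to1/2$, and $\mathbf S\sim1/(16\delta^3)$ as $v\uparrow1/2$.*

Thus, apart from the phase term, the finite eigenvalue sum of Ref. [1] becomes an integral over a band $[-\rho,\rho]$. The band reaches $1$ at light speed.

The mechanism is a race with the right-moving light rays. To predict, the observer must keep one bit for every fourth ray that it has met and since outrun. A slow observer is soon overtaken, so its memory stays finite. A fast observer accumulates an infinite memory, little of which is ever used. At light speed the memory is unbounded and every ray returns.

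How much of this is special to rule 22? The next result shows that the corner in Eq. (1), by itself, forces the divergence of $\mathbf E$ and the closing of the gap. Say that $h_\mu$ has an *upward corner of size $\Delta$* at $c$ if its one-sided derivatives there exist, are finite, and the right one exceeds the left by $\Delta>0$.

**Theorem 2.** *Let $\varphi$ be any translation-invariant field over a finite alphabet. Let $0<c<1$ and $\kappa=c(1-c)$.*

*(a) If $h_\mu$ is not a real-analytic function of velocity at $c$, then at every $v\in(0,1)$,*

$$
\limsup_{L\to\infty}\,[h_\mu(L)-h_\mu]^{1/L}\ \ge\ \Bigl(\frac vc\Bigr)^{c}\Bigl(\frac{1-v}{1-c}\Bigr)^{1-c}. \tag{4}
$$

*(b) If $h_\mu$ has an upward corner of size $\Delta$ at $c$, then*

$$
\liminf_{v\to c}\,|v-c|\,\mathbf E\ \ge\ \frac{\kappa\Delta}{2}, \tag{5}
$$

*and, at $v=c$,*

$$
\limsup_{L\to\infty}\frac{\mathbf E(L)}{\sqrt L}\ \ge\ \Delta\sqrt{\frac{2\kappa}{\pi}}. \tag{6}
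$$

*The corresponding lower limit is at least $\Delta\sqrt{\kappa/2}$.*

Rule 22 has $c=1/2$ and $\kappa=\Delta=1/4$. The right sides of Eqs. (4)–(6) are then $\rho$, $1/32$, and $1/\sqrt{32\pi}$. These are the values in Theorem 1, the first for $2/5\le v\le3/5$. So none of the three bounds can be improved.

Theorem 2 is related to the Harris criterion, in the form proved by Chayes, Chayes, Fisher, and Spencer [8]. It uses their idea that a parameter change $\varepsilon$ is hard to detect in fewer than $\varepsilon^{-2}$ samples. Part (a) also follows Han and Marcus [9] in continuing finite-length entropies to complex parameters. The sharp constants come from a further fact: successive entropy-rate estimates differ by averages of nonnegative quantities that do not depend on $v$.

Equality holds in a whole class of automata, nonlinear ones included. A rule

$$\varphi(x,t+1)=f\bigl(\varphi(x+p,t),\dots,\varphi(x+q,t)\bigr),\qquad p<q,$$

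is *bipermutive* if $f$ is a bijection in each of its two outer arguments when the other arguments are fixed. An observer with a *window of width $w$* reads the sites $x,\dots,x+w-1$ of its current row. This is the same as reading single sites of a field with values in $Q^w$, so Theorem 2 applies.

**Theorem 3.** *Take a bipermutive automaton in which each row is independent and uniform across sites, and a window of width $w\ge\max(q-p,\,q,\,-p)$. Then*

$$g(v)=\bigl[(v+qu)^++(-v-pu)^+\bigr]\log_2|Q|,$$

*and the finite-length estimates are given by the Bernstein polynomials of $g$:*

$$
h_\mu(n+1)=H_2(v)+\sum_{k=0}^n\binom nk v^ku^{n-k}\,g(k/n),\qquad n\ge1. \tag{7}
$$

*There is an upward corner at $c=|j|/(1+|j|)$ for each negative $j\in\{p,q\}$. At each corner, Eqs. (5) and (6) are equalities. If there is a corner, Eq. (4) is an equality at every $v$, for the corner giving the larger bound.*

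Rule 60 qualifies with a single site, and rules 90 and 150 with two. Some width condition is needed. Through a single site, rule 90 looks like independent coin flips at every velocity, since each move brings in a new initial bit on the right.

Several comments are in order. For rule 22, stored and shared information diverge together as $v\uparrow1/2$, with $C_\mu/\mathbf E\to2$. Above light speed $\mathbf E$ is finite again, while $C_\mu$ stays infinite. Neither behavior is visible in the rows or columns alone. The results also have limits. For $\mathbf T$ and $\mathbf S$ only the leading divergence is found, since $\Phi(L)$ is bounded rather than evaluated. For a downward corner, Theorem 2 gives only Eq. (4). Narrow windows on general bipermutive automata remain unsolved.

The entropy rate at one velocity says little about a pattern's organization. Its dependence on velocity says much more: an upward corner certifies unbounded memory and sets the least rate at which that memory must diverge. The Supplementary Materials give the proofs.

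[1] J. P. Crutchfield, C. J. Ellison, and P. M. Riechers. Exact complexity: The spectral decomposition of intrinsic computation. arXiv:1309.3792, 2013.

[2] P. M. Riechers and J. P. Crutchfield. Spectral simplicity of apparent complexity, Parts I and II. arXiv:1705.08042 and arXiv:1706.00883.

[3] J. Milnor. On the entropy geometry of cellular automata. *Complex Systems* 2:357, 1988.

[4] K. K. Park. Entropy of a skew product with a $\mathbb Z^2$-action. *Pacific J. Math.* 172:227, 1996.

[5] J. Aaronson. Relative complexity of random walks in random sceneries. *Ann. Probab.* 40:2460, 2012.

[6] J. P. Crutchfield and D. P. Feldman. Regularities unseen, randomness observed: Levels of entropy convergence. *Chaos* 13:25, 2003.

[7] A. Rupe and J. P. Crutchfield. Spacetime symmetries, invariant sets, and additive subdynamics of cellular automata. arXiv:1812.11597.

[8] J. T. Chayes, L. Chayes, D. S. Fisher, and T. Spencer. Finite-size scaling and correlation lengths for disordered systems. *Phys. Rev. Lett.* 57:2999, 1986.

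[9] G. Han and B. Marcus. Analyticity of entropy rate of hidden Markov chains. arXiv:math/0507235.

---

# Supplementary Materials

Sections A, B, and C prove Theorems 1, 2, and 3, respectively.

## A. ECA 22: Intrinsic Computation between Space and Time

### 1. Light-cone coordinates

Put $a=x+t$ and $b=t-x$, so that $a\equiv b\pmod 2$. Every move raises $a$ by one. A timelike move raises $b$ by one, and a spacelike move lowers it by one.

A site's *cell* is $(i,m)=(\lfloor a/4\rfloor,\lfloor b/4\rfloor)$. Its *phase* is $(a\bmod4,\ b\bmod4)$, which takes eight values. Call a site *exposed* if its phase is $(0,0)$, $(0,2)$, $(1,1)$, or $(2,0)$. These are, in order, a $\Sigma$ in an even row and its left, middle, and right copies in the next row. Every site with $a\equiv0$ or $b\equiv0\pmod4$ is exposed.

The field equals a bit $y(i,m)$ at the exposed sites of cell $(i,m)$ and equals $0$ elsewhere. Rule 22 becomes Pascal's rule:

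$$
y(i,m)=y(i-1,m)+y(i,m-1)\pmod2. \tag{A1}
$$

The array $y$ has Haar measure on the compact group of solutions. Any assignment on a line $i+m=\text{const}$ extends to a solution, so this measure does give independent fair $\Sigma$s in each row. The observer's first site has a uniformly random phase $\theta$, independent of $y$ and of the moves.

**Lemma 1.** *The bit $y(i,m)$ is fair and independent of the family of all bits with smaller first index. It is also independent of the family of all bits with smaller second index.*

*Proof.* Take the array that is $0$ for first index below $i$ and $1$ for first index $i$. Extend it to larger first indices by solving Eq. (A1). Adding this solution preserves Haar measure, fixes the first family, and flips $y(i,m)$. The second claim is symmetric. ∎

### 2. The observer's memory

Fix $\theta$ and the moves. Suppose the current site lies in cell $(i,m)$ at time $t$. Let $m^*$ be the largest second index of any cell visited so far, and put $\ell=\lfloor t/2\rfloor-i$. Since $t=(a+b)/2$, we have $\ell=m$ at exposed sites and $\ell=m+1$ at the others. Define the *memory word*

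$$
\mathsf M=y(i,\ell)\,y(i,\ell+1)\cdots y(i,m^*),
$$

which is empty if $\ell>m^*$. Call a site *fresh* if its value is a fair bit independent of all earlier observed values.

**Lemma 2.** *Given $\theta$ and the moves, the observed values determine $\mathsf M$. The first site is fresh if exposed and is $0$ otherwise. A later site is fresh if it increases $i$ or $m^*$. Otherwise its value is determined by the previous phase, the previous word, and the move. In every case the new phase and word are functions of the old ones and the new symbol.*

*Proof.* At the first site, $\mathsf M$ is the observed value if the site is exposed and is empty otherwise. For a later move, let $\ell'$ be the new value of $\ell$. There are three cases.

1. *$m^*$ increases.* Then $b$ has reached a new maximum divisible by $4$. The site is exposed, and it is fresh by Lemma 1. The new word is its value alone.
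2. *$i$ increases and $m^*$ does not.* Then $a\equiv0\pmod4$. The site is exposed, and it is fresh by Lemma 1. Its value $y(i+1,\ell')$ is the new word's first letter. The other letters follow from $y(i+1,k)=y(i+1,k-1)+y(i,k)$ for $\ell'<k\le m^*$. Time does not decrease, so $\ell'\ge\ell-1$, and each $y(i,k)$ needed is in the old word.
3. *Neither increases.* Then $\ell'\ge\ell$, so the new word is a suffix of the old. The value is the new word's first letter if the site is exposed and is $0$ otherwise.

The old phase and word length determine $m^*-m$. Together with the move, they therefore determine which case occurs and the value of $\ell'-\ell$. ∎

The phase itself is learned quickly. Three horizontally adjacent values $010$ force the middle site to have phase $(0,0)$, and $011$ forces $(0,2)$. Either pattern reveals $\theta$.

Given $\theta$, at least $\lfloor(L-2)/4\rfloor$ interior sites of a length-$L$ block have $a\equiv0\pmod4$. Such a site produces one of the two patterns if its value is $1$ and the moves into and out of it are spacelike. These events have probability $v^2/2$ each. They are independent, since they involve disjoint moves and fresh bits. Hence

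$$
\Phi(L)=H[\theta\mid X_{0:L}]\le3(1-v^2/2)^{\lfloor(L-2)/4\rfloor}. \tag{A2}
$$

### 3. Block entropy and spectrum

Let $B_n$ be the change in $b$ over the $n$ moves following the first site. This is a simple random walk with drift $\delta$. Let $\tau$ be the time of its first return to $0$. We use two classical facts [A1]. The walk stays strictly positive forever with probability $\delta^+$, and

$$
F(z)=\sum_n\Pr(\tau=n)z^n=1-\sqrt{1-\rho^2z^2}.
$$

Let $r_n$ be the probability that $B_n$ exceeds all earlier values. Reversing the order of the steps gives $r_n=\Pr(B_1,\dots,B_n>0)$. A returning excursion and its reflection are equally likely. So

$$
e_n:=\frac{r_n-\delta^+}{8}=\frac1{16}\Pr(n<\tau<\infty).
$$

By Lemma 2, site $n\ge1$ is fresh in exactly two disjoint situations. Either $a\equiv0\pmod 4$, or the phase is $(2,0)$ and $B_n$ is a strict record. Each site's phase is uniform and independent of the moves. So site $n$ is fresh with probability $1/4+r_n/8$, and site $0$ with probability $1/2$.

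Given $\theta$ and the moves, the entropy of the values is the number of fresh sites. Removing the conditioning on $\theta$ adds $3-\Phi(L)$, and the moves add $LH_2(v)$. Therefore, for $L\ge1$,

$$
H(L)=L\Bigl[H_2(v)+\frac14+\frac{\delta^+}8\Bigr]+\frac{13}4-\frac{\delta^+}8+\sum_{n=1}^{L-1}e_n-\Phi(L). \tag{A3}
$$

Since $1-\rho^2=\delta^2$, for $\delta\ne0$ we find

$$
\sum_{n\ge1}e_n=\frac{F'(1)-F(1)}{16}=\frac{1-|\delta|}{16|\delta|},\qquad
\sum_{n\ge1}ne_n=\frac{F''(1)}{32}=\frac{\rho^2}{32|\delta|^3}. \tag{A4}
$$

For $\delta=0$, $\Pr(\tau>n)\sim\sqrt{2/(\pi n)}$, so $\sum_{n<L}e_n\sim\sqrt{L/(32\pi)}$. This proves Theorem 1(b). It also proves the claim about $\mathbf T$, because Eq. (A2) bounds the phase contribution uniformly near $v=1/2$.

The coefficients of $F$ are $\Pr(\tau=2k)=2\,\mathrm{Cat}_{k-1}(uv)^k$. The Catalan numbers $\mathrm{Cat}_k$ are the even moments of the semicircle law on $[-2,2]$. Thus

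$$
\Pr(\tau=n)=\frac1\pi\int_{-\rho}^{\rho}\lambda^{n-2}\sqrt{\rho^2-\lambda^2}\,d\lambda,\qquad n\ge2.
$$

Summing over $n\ge L$ gives $16e_{L-1}$, and Eq. (3) follows from Eq. (A3).

The same coefficients show that $e_n^{1/n}\to\rho$. For $2/5\le v\le3/5$ we have $\rho^4\ge0.9216>0.92\ge1-v^2/2$. So the phase term decays strictly faster there, which completes part (d).

### 4. Causal states

An infinite past reveals the current phase almost surely. Let $D$ be the amount by which the supremum of $b$ over the past, present site included, exceeds its current value. Run backward, $b$ steps up with probability $v$. So $D$ is independent of the phase, and

$$\Pr(D\ge k)=s^k\quad(v<1/2),\qquad D=\infty\ \text{a.s.}\quad(v\ge1/2).$$

The memory words of longer and longer pasts extend one another. Their limit $\mathsf M$ is finite for $v<1/2$ and infinite otherwise. By Lemma 2, the pair (phase, $\mathsf M$) determines the distribution of the future.

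Distinct pairs give distinct distributions. The future reveals the present phase almost surely, so it suffices to recover $\mathsf M$ when the phase is known.

Consider the site $(a,b)=(4i+4,\,4\ell-2)$. Its time is $2\lfloor t/2\rfloor+1$, which is $t$ or $t+1$, and its $a$ exceeds the current one. So the observer can reach it. Let it go there and then make only timelike moves. It reads the pairs

$$
y(i+j,\ \ell+j-2),\quad y(i+j,\ \ell+j-1),\qquad j=1,2,\dots
$$

The first $k$ pairs determine $y(i+j,\cdot)$ on $[\ell+j-2,\ \ell+k-1]$ for each $j\le k$. This is clear for $j=k$. To pass from $j$ to $j-1$, take differences using Eq. (A1) and adjoin pair $j-1$. One more differencing at $j=1$ yields $y(i,\ell),\dots,y(i,\ell+k-1)$.

Every finite portion of this *readout path* has positive probability. Given the past, the bits it reads out are certain up to index $m^*$. The next one is fair, by Lemma 1. So the future's distribution determines $\mathsf M$, and the causal states are exactly the pairs (phase, $\mathsf M$).

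Given the phase and the moves, the letters of $\mathsf M$ are independent and fair, again by Lemma 1. For $v\ge1/2$ the state distribution is therefore nonatomic and $C_\mu=\infty$.

For $v<1/2$, the word has length

$$K=N+\mathbf 1[\text{exposed}],\qquad N=\Bigl\lfloor\frac{(b\bmod4)+D}{4}\Bigr\rfloor .$$

So $C_\mu=3+H[N\mid\text{phase}]+\langle K\rangle$. Since $b\bmod4$ is uniform, $\langle N\rangle=\langle D\rangle/4=v/(4\delta)$. Given $b\bmod4=j$, we have $\Pr(N\ge1)=s^{4-j}$ and $\Pr(N>k\mid N\ge k)=s^4$ for $k\ge1$. The chain rule gives

$$
H[N\mid\text{phase}]=\frac14\sum_{j=1}^4H_2(s^j)+\langle N\rangle H_2(s^4).
$$

With $\langle K\rangle=\langle N\rangle+1/2$, this is Eq. (2).

It remains to exclude finite generators. Consider purely spacelike histories that begin with $010$ and end on the $k$th subsequent $\Sigma$. There are $2^k$ of them, each of positive probability and known phase. Repeated differencing of the memory word recovers the $\Sigma$s, so their memory words are distinct and of equal length. Hence each history makes one readout result certain and the other histories' results impossible. Their $2^k$ future distributions are then linearly independent.

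An $n$-state hidden Markov model has at most $n$ linearly independent future distributions. Since $k$ is arbitrary, no such model exists. This proves parts (a) and (c).

### 5. Synchronization

Let $v<1/2$ and $L\ge1$. The memory word of the last $L$ sites is a prefix of the full memory word. Let $Y_L$ be the number of missing letters. By Lemma 1, these letters are independent and fair given the phase, all moves, and the $L$ observed values. So the state uncertainty after $L$ symbols is

$$
\Phi(L)+\langle Y_L\rangle+H[Y_L\mid X_{0:L},\theta].
$$

The mean of $\max_{k\le n}B_k-B_n$ increases by $r_n-\delta=8e_n$ at step $n$. Averaging over the phase as before gives $\langle Y_L\rangle=2\sum_{n\ge L}e_n$. By Eq. (A4),

$$\sum_{L\ge1}\langle Y_L\rangle=\frac{\rho^2}{16\delta^3}.$$

The other terms are smaller. A nonnegative integer variable of mean $\nu$ has entropy at most that of the geometric law, namely $(1+\nu)H_2\bigl(1/(1+\nu)\bigr)\le2\sqrt\nu$. Successive Catalan numbers have ratio at most $4$, so $\langle Y_{L+2}\rangle\le\rho^2\langle Y_L\rangle$. Therefore

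$$
\sum_{L\ge1}H[Y_L]\le\frac{4\sqrt{\langle Y_1\rangle}}{1-\rho}=O(\delta^{-5/2}).
$$

The phase terms sum to $O(1)$, and the $L=0$ term is $C_\mu=O(1/\delta)$. Hence $\mathbf S\sim1/(16\delta^3)$, which completes Theorem 1. ∎

## B. Stationary Fields: The Cost of a Singularity

Fix a path $\gamma=(\gamma_0,\dots,\gamma_n)$ of $n\ge1$ moves, $k$ of them spacelike. Its probability is $P_v(\gamma)=v^ku^{n-k}$. Define

$$
I(\gamma)=I\bigl[\varphi(\gamma_0);\varphi(\gamma_n)\mid\varphi(\gamma_1),\dots,\varphi(\gamma_{n-1})\bigr],\qquad
d_n(v)=\sum_\gamma P_v(\gamma)I(\gamma).
$$

The number $I(\gamma)$ lies in $[0,\log_2|Q|]$ and does not depend on $v$. Translation invariance gives $h_\mu(n)-h_\mu(n+1)=d_n(v)$. Consequently,

$$
g(v)=H[\varphi(0,0)]-\sum_{n\ge1}d_n(v),\qquad
\mathbf E(L)=\sum_{n\ge1}\min(n,L)\,d_n(v). \tag{B1}
$$

### 1. Convergence rate

Let $R$ be the right side of Eq. (4), and suppose the inequality fails at some $v$. Then $d_n(v)\le C\lambda^n$ for some $C$ and some $0<\lambda<R$. We show that $g$ is analytic at $c$.

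Write $d_n(\zeta)=\sum_kJ_{n,k}\,\zeta^k(1-\zeta)^{n-k}$ for complex $\zeta$. The coefficients are nonnegative and obey two bounds:

$$
J_{n,k}\le C\lambda^nv^{-k}u^{-(n-k)},\qquad J_{n,k}\le\binom nk\log_2|Q|.
$$

By the first, term $k$ has modulus at most

$$
C\Bigl[\lambda\,(|\zeta|/v)^{k/n}\,(|1-\zeta|/u)^{1-k/n}\Bigr]^n.
$$

At $\zeta=k/n=c$ the bracket equals $\lambda/R<1$. Choose $\varepsilon>0$ so that it stays below some $\lambda'<1$ whenever $|\zeta-c|\le\varepsilon$ and $|k/n-c|\le\varepsilon$. These terms total at most $C(n+1)\lambda'^n$.

By the second bound and Hoeffding's inequality, the terms with $|k/n-c|>\varepsilon$ total at most

$$
2\log_2|Q|\;e^{-2\varepsilon^2n}\max\Bigl(\frac{|\zeta|}c,\frac{|1-\zeta|}{1-c}\Bigr)^n.
$$

This decays geometrically on a small enough disk about $c$. So $\sum_n d_n(\zeta)$ converges uniformly there, and $g$ is analytic at $c$. This proves Theorem 2(a).

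### 2. Comparing three velocities

Use the coordinate $\xi=\ln(v/u)-\ln\bigl(c/(1-c)\bigr)$. Take velocities $v_1,v_2,v$ with $\xi=\omega\xi_1+(1-\omega)\xi_2$ for some $0<\omega<1$. For every path of $n$ moves,

$$
\omega P_{v_1}+(1-\omega)P_{v_2}\ \ge\ P_{v_1}^{\omega}P_{v_2}^{1-\omega}=z^nP_v,\qquad z=\frac{u_1^\omega u_2^{1-\omega}}u.
$$

Summing over paths shows that $z\le1$. Multiplying instead by $I(\gamma)\ge0$, summing, and using Eq. (B1) gives

$$
\omega g(v_1)+(1-\omega)g(v_2)-g(v)\ \le\ \sum_{n\ge1}(1-z^n)\,d_n(v)\ \le\ (1-z)\,\mathbf E, \tag{B2}
$$

with $\mathbf E$ evaluated at $v$.

The second derivative of $\ln u$ with respect to $\xi$ is $-uv$. So, as $v_1,v_2\to c$,

$$
1-z\sim\tfrac12\kappa\,\omega(1-\omega)(\xi_1-\xi_2)^2. \tag{B3}
$$

Also $v-c\sim\kappa\xi$. At an upward corner of size $\Delta$ there is thus a constant $A$ with

$$
g=g(c)+A\xi+\kappa\Delta\,\xi^++o(\xi). \tag{B4}
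$$

### 3. Near the corner

Fix $\omega$, and choose $\xi_1=-\xi$ and $\xi_2=\xi(1+\omega)/(1-\omega)$. For either sign of $\xi$, Eq. (B4) makes the left side of Eq. (B2) equal to $\kappa\Delta\omega|\xi|+o(\xi)$. Equation (B3) gives $1-z\sim2\kappa\omega\xi^2/(1-\omega)$. Hence

$$\liminf_{v\to c}|v-c|\,\mathbf E\ge\frac{(1-\omega)\kappa\Delta}{2}.$$

Letting $\omega\downarrow0$ proves Eq. (5).

### 4. At the corner

Take $v=c$, $\omega=1/2$, and $\xi_2=-\xi_1>0$. The left side of Eq. (B2) is $\kappa\Delta\xi_2/2+o(\xi_2)$, while $1-z\sim\kappa\xi_2^2/2$. Since $z$ is continuous in $\xi_2$, as $z\uparrow1$ we have

$$
\Psi(z):=\sum_{n\ge1}(1-z^n)\,d_n(c)\ \ge\ (1+o(1))\,\Delta\sqrt{\kappa(1-z)/2}. \tag{B5}
$$

At $z=1-1/L$, $1-z^n\le\min(n,L)/L$, so $\Psi(z)\le\mathbf E(L)/L$. This gives the stated lower limit.

For the upper limit, Eq. (B1) yields the identity

$$\Psi(z)=(1-z)^2\sum_{L\ge1}z^{L-1}\mathbf E(L).$$

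Suppose $\limsup\mathbf E(L)/\sqrt L=A'<\infty$. Since $\sum_L z^{L-1}\sqrt L\sim\frac{\sqrt\pi}2(1-z)^{-3/2}$, we get $\Psi(z)\le(A'+o(1))\frac{\sqrt\pi}2\sqrt{1-z}$. Comparison with Eq. (B5) gives $A'\ge\Delta\sqrt{2\kappa/\pi}$. This proves Eq. (6) and completes Theorem 2. ∎

## C. Bipermutive Automata: Exact Entropy Convergence

### 1. What the window learns

Start the window's left end at the origin. Site $(x,t)$ is a function of the initial row on the interval $[\alpha,\beta]=[x+pt,\ x+qt]$. This function is a bijection in each end coordinate, since iterates of a bipermutive rule are bipermutive. The argument below is the standard use of that property, as in calculations of directional entropy [3].

We claim that, given the moves, the observed values and the initial row on $J=[\min\alpha,\max\beta]$ determine one another. Here the extremes run over all observed sites.

This holds for the first window. It is preserved on adding a site whose interval lies in $J$. It is also preserved on adding a site whose interval leaves $J$ by one coordinate on one side, because the new value is then equivalent to that coordinate.

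A spacelike move adds one site. Its interval is that of its observed left neighbor, shifted by one. So the claim is preserved.

For a timelike move from $(x,t)$, put $x_1=\min J-p(t+1)$ and $x_2=\max J-q(t+1)$. The sites of row $t+1$ whose intervals lie in $J$ are those in $[x_1,x_2]$. The previous window shows that $x_1\le x-p$ and $x_2\ge x+w-1-q$. The width condition then gives

$$
x_1\le x+w,\qquad x_2\ge x-1,\qquad x_1\le x_2+1.
$$

So the new window's remaining sites form two possibly empty runs, $x_2+1,x_2+2,\dots$ and $x_1-1,x_1-2,\dots$. Added in these orders, each site extends $J$ by one coordinate on one side. This proves the claim.

Let $\alpha_j,\beta_j$ be the values of $\alpha,\beta$ at the window's left end after $j$ moves. Both are random walks. The initial row is uniform, so

$$
H(n+1)=(n+1)H_2(v)+\Bigl\langle w+\max_{0\le j\le n}\beta_j+\max_{0\le j\le n}(-\alpha_j)\Bigr\rangle\log_2|Q|.
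$$

Kac's formula [A2] states that a walk $Z$ from $0$ with independent, identically distributed, integrable steps satisfies

$$\Bigl\langle\max_{0\le j\le n}Z_j\Bigr\rangle=\sum_{j=1}^n\frac{\langle Z_j^+\rangle}{j}.$$

Hence

$$
h_\mu(n+1)=H_2(v)+\frac{\langle\beta_n^++(-\alpha_n)^+\rangle}n\,\log_2|Q|.
$$

If $k$ of the $n$ moves are spacelike, then $\beta_n=k+q(n-k)$ and $\alpha_n=k+p(n-k)$. The law of large numbers gives the stated $g$, and the last display becomes Eq. (7).

### 2. Equality in the bounds

The function $g$ is an affine function plus a term $\frac\Delta2|v-c|$ for each negative $j\in\{p,q\}$, where $c=|j|/(1+|j|)$ and $\Delta=(1+|j|)\log_2|Q|$. Bernstein polynomials reproduce affine functions.

Let $k_n$ count the spacelike moves among the first $n$. For $v\le c$, the corner at $c$ contributes

$$
\Delta\,\bigl\langle(k_n/n-c)^+\bigr\rangle \tag{C1}
$$

to $h_\mu(n+1)-h_\mu$. The case $v\ge c$ is symmetric.

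By Stirling's formula, the $n$th root of (C1) tends to the right side of Eq. (4). The contributions are nonnegative, so the larger rate prevails. By Hoeffding's inequality, a second corner contributes only a uniformly bounded amount to $\mathbf E(L)$ for $v$ near $c$.

At $v=c$, the central limit theorem makes (C1) asymptotic to $\Delta\sqrt{\kappa/(2\pi n)}$. Summing gives $\mathbf E(L)\sim\Delta\sqrt{2\kappa L/\pi}$, which is equality in Eq. (6).

For $v<c$, Kac's formula sums (C1) over $n$ to $\Delta\langle M\rangle$, where $M=\sup_{n\ge0}(k_n-nc)$. We finish with Kingman's moment argument [A3]. The walk has bounded steps and negative drift, so $M$ has all moments. If $\eta$ is an independent step, $M$ has the same law as $(M+\eta)^+$. Put $U=(-M-\eta)^+$, which lies in $[0,1]$. Comparing first and second moments gives

$$
\langle U\rangle=c-v,\qquad 2(c-v)\langle M\rangle=\langle\eta^2\rangle-\langle U^2\rangle.
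$$

As $v\uparrow c$, $\langle\eta^2\rangle\to\kappa$ and $\langle U^2\rangle\le\langle U\rangle\to0$. So $|v-c|\,\mathbf E\to\kappa\Delta/2$, which is equality in Eq. (5). This completes Theorem 3. ∎
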